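# Towards Realized Capacity of Mixed Multi-Agent Q Value Functions: A Necessary and Sufficient Condition on the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixing function can be able to represent the correct action-values and still never learn them. Mixing for Unbounded Difference (MUD) completes the capacity of a monotonic mixer with a central bias, and uses gradient shaping to help training reach that capacity. We ask which losses guarantee that it is reached. For additive MUD with linear local Q functions, a convex loss gives this guarantee if and only if its weakest response to underestimation is at least its strongest response to overestimation. The absolute loss is therefore the only symmetric loss that works, and no differentiable loss works, however the gradient is shaped by the bias. With the absolute loss, online $\epsilon$-greedy Q-learning through the mixer finds the optimal decentralized policy almost surely, from every initialization, in communicating stochastic tasks. The local features only need to represent that policy, assumed unique. With the squared loss, there is an $n$-agent game in which almost all random initializations select a worst action forever.

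## 1 Introduction

Value decomposition trains a joint Q value function centrally and lets each agent act on its own local Q function. The two levels agree if the mixing function satisfies the Independent Global Max (IGM) principle (Son et al., 2019). Linear and strictly monotonic mixers satisfy IGM but cannot represent most action-value functions. QPLEX (Wang et al., 2021b), ResQ (Shen et al., 2022) and MUD (Anonymous, n.d.) remove this limitation.

Training is a separate matter. Anonymous (n.d.) observes that joint actions sharing a local Q value interfere with each other, so that complete capacity may remain unrealized. That paper measures the problem by an *optimal representation ratio*, and raises the ratio by weakening the gradient of actions with a large bias. Ye et al. (2022) show that gradient descent on the squared loss can fail for complete mixers. The global convergence theorem of Wang et al. (2021a) assumes that each nonconvex fitting problem is solved exactly.

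These works change the mixer, the weights or the optimizer, and keep the squared error. We ask two questions. (1) For which losses is the capacity of MUD always realized? (2) Can gradient shaping make up for a loss that fails?

Section 3 answers both with one equivalence. Section 4 extends the positive answer to bootstrapped learning along a single trajectory. Section 5 solves the training dynamics of a game that separates the absolute and squared losses.

Our contributions are: (1) a necessary and sufficient condition on the loss; (2) to our knowledge, the first global convergence theorem for stochastic gradient training of a complete IGM mixer; (3) a permanent failure of the squared loss that occurs with probability exponentially close to one.

## 2 Preliminary

### 2.1 MMDP

We consider a finite Multi-agent Markov Decision Process (MMDP) with states $s\in\mathcal S$, joint actions $u\in\mathcal U=\mathcal U_1\times\dots\times\mathcal U_n$, rewards bounded by $r_{\max}$ in absolute value, and discount $\gamma\in[0,1)$. We assume $|\mathcal U|\ge2$. Let $\mathcal Q$ be the optimal action-value function, $V^*(s)=\max_u\mathcal Q(s,u)$, and $u^*(s)$ an optimal action. A *matrix game* has one state and $\gamma=0$.

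### 2.2 Value Decomposition

**Mixing function.** The local Q functions are linear: $Q_a(s,u_a)=\langle\theta,\phi_a(s,u_a)\rangle$. This includes tables, shared parameters, and features that depend only on a local observation. Allowing an optional central feature $\phi_0$, let

$$\phi(s,u)=\phi_0(s)+\sum_a\phi_a(s,u_a),\qquad f(s,u)=\langle\theta,\phi(s,u)\rangle .$$

The greedy action $g(s)$ collects the local maximizers, with ties broken by a fixed rule. Let $V(s)=f(s,g(s))$. Given a table of biases $b\ge0$, *additive MUD* is

$$Q_{tot}(s,u)=f(s,u)-\tilde b(s,u),\qquad \tilde b(s,u)=b(s,u)\,\mathbb I[u\ne g(s)].\tag{1}$$

This is MUD with one linear channel of unit weight. The bias must vanish at the greedy action, which we enforce with the mask of ResQ. IGM holds in the form $Q_{tot}(s,u)\le V(s)=Q_{tot}(s,g(s))$.

Write $z=(\theta,b)$. Let $\nabla(s,u)$ be the gradient of Eq.1 in $z$ with $g$ held fixed. Then $Q_{tot}(s,u)=\langle\nabla(s,u),z\rangle$ and $\|\nabla\|^2\le G^2:=1+\max\|\phi\|^2$.

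**Loss.** For a target table $y$, the error is $\delta=y-Q_{tot}$. A *loss* is a convex function of $\delta$ with at most quadratic growth and a unique minimum at $0$. Let $\psi$ be a subgradient selection with $\psi(0)=0$. It is nondecreasing, has the sign of its argument, and grows at most linearly. Define

$$\kappa=\lim_{\delta\downarrow0}\psi(\delta)\in[0,\infty),\qquad \lambda=\lim_{\delta\to-\infty}|\psi(\delta)|\in(0,\infty].$$

Thus $\kappa$ is the weakest upward push and $\lambda$ is the strongest downward push.

**Training.** Step $t=1,2,\dots$ uses a possibly random batch with weights $W_t(s,u)\ge0$ of total at most $1$:

$$\theta_{t+1}=\theta_t+\eta_t\sum_{s,u}W_t\,\rho(\tilde b_t)\,\psi(\delta_t)\,\phi,\qquad
b_{t+1}=\big[b_t-\eta_tW_t\,\psi(\delta_t)\,\mathbb I[u\ne g_t(s)]\big]_+ .\tag{2}$$

The arguments $(s,u)$ are omitted. Let $\mathcal F_t$ be the history before the batch is drawn, and let $w_t=\mathbb E[W_t\mid\mathcal F_t]$.

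A *gradient shaping* is any function $\rho\ge0$ with $\rho(0)=1$. No shaping means $\rho\equiv1$. The stepped rule of MUD-StG is $\rho(b)=\mathbb I[b\le\alpha]$. The rule $\rho(b)=e^{-b}$ is the analogue of MUD-SmG, which also changes the forward pass.

## 3 Losses that Realize the Capacity

In this section the target is exact, that is, $y=\mathcal Q$.

### 3.1 A Necessary and Sufficient Condition

Call $z^*=(\theta^*,b^*)$ a *certificate* for a table $y$ if, writing $f^*=\langle\theta^*,\phi\rangle$,

$$b^*\ge0,\qquad f^*-b^*=y,\qquad \max_uf^*(s,u)=\max_uy(s,u)\quad\text{for all }s.$$

**Definition 3.1.**

1. A task is *representable* if $\mathcal Q$ has a certificate with a margin $\mu>0$, meaning $f^*(s,u)\le V^*(s)-\mu$ for all $u\ne u^*(s)$.
2. The data are *balanced* if, for some $p>0$, $\;p\le w_t(s,g_t(s))\le w_t(s,u^*(s))$ for all $s,t$. A pair $(s,u)$ is *covered* if $w_t(s,u)\ge p$ for all $t$.
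3. Training *realizes the capacity* if, almost surely, the time averages of $\mathbb I[g_t(s)\neq u^*(s)]$ and of $|\delta_t(s,u)|$ tend to zero, for every state and every covered pair.

Representability says that Eq.1 can equal $\mathcal Q$ with no ties for the local greedy actions. With tabular local Q functions, it holds whenever optimal actions are unique. Indeed, if $\Delta>0$ is at most the smallest action gap, take

$$Q_a^*(s,u_a)=\tfrac1n\big(V^*(s)-\Delta\,\mathbb I[u_a\ne u_a^*(s)]\big),\qquad b^*=f^*-\mathcal Q,\qquad\mu=\Delta/n.\tag{3}$$

Uniform sampling is balanced and covers every pair.

When $g$ is wrong, the update at $g$ can move the parameters away from a certificate. The next property bounds this effect by the error at the optimal action.

**Property 3.2.** *Let $z^*$ be a certificate for $y$. Fix a state and omit it from the notation. Let $\hat u$ maximize $y$, and put $e=f^*(g)-V$ and $m=y(\hat u)-f^*(g)\ge0$. Then*

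$$\langle\nabla(u),z^*-z\rangle=\begin{cases}\delta(u),&u\ne g,\\ e,&u=g,\end{cases}\qquad\text{and}\qquad\delta(g)\le e\le\delta(\hat u)-m.$$

*In particular, $e=\delta(g)$ and $m=0$ if $g$ maximizes $y$.*

Appendix A gives the proof. Our main result is the following.

**Theorem 3.3.** *Fix a loss and step sizes $\eta_t=\eta t^{-\omega}$ with $\eta>0$ and $\frac12<\omega\le1$. The following statements are equivalent, where 2–4 are required for every initialization.*

1. *$\lambda\le\kappa$.*
2. *Without shaping, training realizes the capacity on every representable task with any balanced data.*
3. *With some shaping, training realizes the capacity on every tabular matrix game with a unique optimum and any balanced data.*
4. *With some shaping, training realizes the capacity on every representable matrix game with one independent uniform sample per step.*

**Corollary 3.4.** *Use the absolute loss, no shaping and a constant step $\eta$ on a representable task with balanced data. The expected number of steps $t\le T$ with $g_t\ne u^*$ is at most*

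$$\frac{R^2+\eta^2G^2T}{\eta\,p\,\mu},\qquad R=\|z_1-z^*\|.$$

*Biases of pairs that receive weight only while greedy may be omitted from $R$.*

Both are proved in Appendix B.

### 3.2 Discussions

**The absolute loss is the only symmetric solution.** For a symmetric loss, $\lambda=\psi(+\infty)\ge\kappa$, with equality only for multiples of $|\delta|$. A differentiable loss has $\kappa=0$ and fails. This includes the squared and Huber losses, and every fixed asymmetric weighting of them. The quantile loss works exactly when its level is at least $1/2$.

**Shaping does not move the boundary.** If $\lambda\le\kappa$, shaping is unnecessary. If $\lambda>\kappa$, no shaping restores the guarantee. The harmful gradient comes from the greedy action, whose masked bias is zero, so a rule based on the bias never weakens it.

**The optimal representation ratio does not decide success.** This ratio is the share of $u^*$ in the data-weighted gradient coefficients of $Q_a(u_a^*)$, averaged over agents. With binary actions, uniform data and no shaping, it equals $2^{1-n}$, yet the absolute loss succeeds. In Appendix B.2 it stays arbitrarily close to $1$ under the squared loss, yet the greedy action is never optimal.

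**Related works.** Earlier analyses of complete mixers establish expressiveness, assume exact fitting, or exhibit failures. Theorem 3.3 concerns the gradient iterates themselves, including all changes of greedy action. Appendix E gives the comparison and credits the proof ideas.

## 4 Realizing the Capacity by Online Q-Learning

We now drop the exact target. The absolute loss applied to noisy targets would estimate a median, so we average the targets first.

Assume the MMDP is *communicating*: from any state, some action sequence reaches any other state with positive probability. Give the mixer a *free offset*: $\phi_0(s)$ is a one-hot vector on coordinates that the agents do not use. The offset does not affect greedy actions.

Fix $\epsilon\in(0,1]$, and let $p=\epsilon^n/|\mathcal U|$ and $M=r_{\max}/(1-\gamma)$. Start from any $z_1$ and from $y_1=0$. At step $t$:

1. Each agent acts $\epsilon$-greedily. Let $\pi_t$ be the joint policy and $u_t$ the joint action.
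2. Apply Eq.2 to $(s_t,u_t)$ with target $y_t$, the absolute loss, no shaping, and $\eta_t=t^{-2/3}$. The sample has weight $p/(2\pi_t(u_t\mid s_t))$ if it is greedy, and weight $1$ otherwise.
3. Observe $r_t$ and $s_{t+1}$, and form the target $r_t+\gamma\,\mathrm{clip}_{[-M,M]}V_{t+1}(s_{t+1})$. Set $y_{t+1}(s_t,u_t)$ to the mean of all targets formed at this pair so far. Leave the other entries unchanged.

The algorithm maximizes only over local actions. It does not use the action gap.

**Theorem 4.1.** *For any local features, $y_t\to\mathcal Q$ almost surely. Suppose also that optimal actions are unique, and that some parameter has $u_a^*(s)$ as its unique local greedy action for all $a,s$. Then, almost surely, for every $\xi>0$ the fraction of steps at which*

$$g_t(s_t)\ne u^*(s_t)\qquad\text{or}\qquad\max_u|Q_{tot,t}(s_t,u)-\mathcal Q(s_t,u)|>\xi$$

*tends to zero.*

The proof is in Appendix C. It also shows that each state is visited with positive lower frequency. Hence, if each agent executes its most frequent past greedy action at each state, the decentralized policy is exactly optimal after finitely many steps.

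## 5 Evaluation on a Matrix Game

The counterexamples for Theorem 3.3 use specially chosen weights or features. We now show that the squared loss fails with tables, equal weights and random initialization. The evaluation is by proof rather than simulation.

Let $n\ge6$ agents choose from $\{-1,+1\}$. Take $N=2^d$ with $4n\le N<8n$, so that $d\le n$. Choose distinct nonzero vectors $v_1,\dots,v_n\in\mathbb F_2^d$ that include a basis, and let

$$D=\big\{\big((-1)^{v_a\cdot j}\big)_{a=1}^n: j\in\mathbb F_2^d\big\}.$$

This set has $N$ elements and contains $\mathbf 1=(1,\dots,1)$. Define

$$\mathcal Q(u)=\begin{cases}3+\mathbb I[u=\mathbf 1]-\frac1N\sum_au_a,&u\in D,\\[2pt]-(3N+1),&u\notin D.\end{cases}\tag{4}$$

The optimum $\mathbf 1$ has value in $[3.75,4]$. The other members of $D$ have values in $[2.75,3.25]$.

Each batch contains the buffer $D$ and the current greedy action, with weight $1/(N+1)$ on each distinct action. The optimum is therefore in every batch. Biases start at zero, and there is no offset. The tabular local Q values start i.i.d. from any density on $[-1/n,1/n]$.

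**Theorem 5.1.** *In this game:*

1. *Use the squared loss $\delta^2/2$, any shaping, and any constant step $0<\eta\le1/(2n)$. With probability at least $1-16n(n+1)2^{-n}$, the greedy action has the minimum payoff at every step.*
2. *Use the absolute loss, no shaping, and $\eta=T^{-1/2}$. The greedy action is optimal in all but $256\,n^3\sqrt T$ of the first $T$ steps.*

The proof is in Appendix D. Under the squared loss, an agent that switches its action once keeps switching at every step. The team consequently tries only $O(n)$ joint actions in its entire run.

## 6 Conclusions

For additive MUD, the guarantee that capacity is realized depends on one inequality about the loss. Gradient shaping by the bias cannot replace it. The absolute loss satisfies it and gives a globally convergent online algorithm.

Our results assume linear local Q functions and tabular biases. Optimality of the greedy action is proved in frequency, not at every late step. Theorem 4.1 stores a table of targets and makes no claim of sample efficiency in $n$. Neural parametrizations remain open.

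## References

Anonymous. Towards completely expressive capacity of mixed multi-agent Q value function. Manuscript under double-blind review, n.d.

M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. *EMNLP*, 2002.

T. Hu, Y. Cui, R. Tang, B. Luo, and K. Li. Beyond monotonicity: Revisiting factorization principles in multi-agent Q-learning. *AAAI*, 2026.

L. Matignon, G. Laurent, and N. Le Fort-Piat. Hysteretic Q-learning: An algorithm for decentralized reinforcement learning in cooperative multi-agent teams. *IROS*, 2007.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

A. Patterson, V. Liao, and M. White. Robust losses for learning value functions. arXiv:2205.08464, 2022.

T. Rashid, G. Farquhar, B. Peng, and S. Whiteson. Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning. *NeurIPS*, 2020.

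H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.

S. Shen, M. Qiu, J. Liu, W. Liu, Y. Fu, X. Liu, and C. Wang. ResQ: A residual Q function-based approach for multi-agent reinforcement learning value factorization. *NeurIPS*, 2022.

K. Son, D. Kim, W. J. Kang, D. Hostallero, and Y. Yi. QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. *ICML*, 2019.

L. Tao, Y. Wang, H. Jing, J. Fu, M. Kang, S. Chen, and N. Zheng. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.

J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021a.

J. Wang, Z. Ren, T. Liu, Y. Yu, and C. Zhang. QPLEX: Duplex dueling multi-agent Q-learning. *ICLR*, 2021b.

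J. Ye, C. Li, J. Wang, and C. Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2022.

W. Zangwill. Non-linear programming via penalty functions. *Management Science*, 1967.

## A Proof of Property 3.2

*Proof.* For $u\ne g$ we have $\langle\nabla(u),z^*\rangle=f^*(u)-b^*(u)=y(u)$. At the greedy action, $\langle\nabla(g),z^*\rangle=f^*(g)$. Subtracting $\langle\nabla(u),z\rangle=Q_{tot}(u)$ gives the identity.

Next, $e-\delta(g)=b^*(g)\ge0$. By IGM, $\delta(\hat u)\ge y(\hat u)-V=e+m$. For the last claim, take $\hat u=g$. $\square$

## B Proof of Theorem 3.3

We use two standard facts.

**Robbins–Siegmund (1971).** Let $X_t,Z_t,\alpha_t,\beta_t$ be nonnegative and adapted, with $\sum_t(\alpha_t+\beta_t)<\infty$ almost surely. If $\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+\alpha_t)X_t-Z_t+\beta_t$, then almost surely $X_t$ converges and $\sum_tZ_t<\infty$.

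**Kronecker's lemma.** If $\omega>0$ and $\sum_tt^{-\omega}P_t$ converges, then $\sum_{t\le T}P_t=o(T^\omega)$.

Statement 2 implies 4 directly, and implies 3 by Eq.3. We prove that 1 implies 2, and that both 3 and 4 fail if 1 fails.

### B.1 Proof of Sufficiency

*Proof.* Assume $\lambda\le\kappa$. Without shaping, Eq.2 projects $z_t+\eta_tH_t$ onto $\{b\ge0\}$, where $H_t=\sum_{s,u}W_t\psi(\delta_t)\nabla_t$. Let $z^*$ be a certificate with margin $\mu$, and let $d_t=\|z_t-z^*\|$. Projection does not increase the distance to $z^*$, so

$$\mathbb E[d_{t+1}^2\mid\mathcal F_t]\le d_t^2-2\eta_t\sum_sP_t(s)+\eta_t^2\,\mathbb E[\|H_t\|^2\mid\mathcal F_t].\tag{5}$$

By Property 3.2, omitting $s$ and $t$,

$$P=\sum_{u\ne g}w(u)\,\delta(u)\,\psi(\delta(u))+w(g)\,e\,\psi(\delta(g)).\tag{6}$$

Every term in the sum is nonnegative. If $g=u^*$, then $e=\delta(g)$, and

$$P=\sum_uw(u)\,\delta(u)\,\psi(\delta(u))\ge0.\tag{7}$$

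If $g\ne u^*$, then $\delta(g)\le e\le\delta(u^*)-\mu$. Keep only the terms of $u^*$ and $g$ in Eq.6. There are three cases.

- If $e\ge0$, then $P\ge w(u^*)\kappa(e+\mu)-w(g)\lambda e\ge p\kappa\mu$, by balance and $\lambda\le\kappa$.
- If $-\mu/2\le e<0$, the term of $g$ is nonnegative and $\delta(u^*)\ge\mu/2$. So $P\ge p\kappa\mu/2$.
- If $e<-\mu/2$, the term of $g$ alone gives $P\ge\frac{p\mu}2|\psi(-\mu/2)|$.

Since $|\psi(-\mu/2)|\le\lambda\le\kappa$, in all cases

$$P\ge\tfrac{p\mu}{2}\,|\psi(-\mu/2)|>0\qquad\text{when }g\ne u^*.\tag{8}$$

Linear growth of $\psi$ gives $\|H_t\|^2\le C(1+d_t^2)$, and $\sum_t\eta_t^2<\infty$. By Robbins–Siegmund, almost surely $z_t$ is bounded and $\sum_t\eta_tP_t(s)<\infty$. Kronecker's lemma gives $\sum_{t\le T}P_t(s)=o(T)$.

By Eq.8, the steps with $g_t(s)\ne u^*(s)$ have density zero. Errors are bounded along the run, so these steps do not affect the average error. On the other steps, Eq.7 gives, for each covered pair and each $\xi>0$,

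$$|\delta_t(s,u)|\le\xi+\frac{P_t(s)}{p\min\{\psi(\xi),|\psi(-\xi)|\}}.$$

Average over $t$ and let $\xi\downarrow0$. $\square$

*Proof of Corollary 3.4.* For the absolute loss, $\|H_t\|\le G$ and the bound in Eq.8 is $p\mu/2$. Take expectations in Eq.5 and sum over $t$. Coordinates on which $H_t$ always vanishes can be dropped from $d_t$. $\square$

### B.2 Proof of Necessity for Tabular Games

Assume $\lambda>\kappa$. Choose $\sigma>0$ small and $K>\sigma$ large so that

$$\kappa':=\psi(4\sigma)<\lambda':=|\psi(\sigma-K)|.$$

For actions $\pm1$, write $Q_a(u_a)=c_a+x_au_a$ and $c=\sum_ac_a$. Then $f(u)=c+\langle x,u\rangle$, and $g=\operatorname{sgn}x$ when no $x_a$ is zero. In Eq.2, a *push* $\zeta=\eta_tW_t\rho\psi$ at action $u$ adds $\zeta$ to each $Q_a(u_a)$. It therefore changes $c$ by $n\zeta/2$ and $x$ by $\zeta u/2$.

*Proof that 3 fails.* Let $\mathcal Q(\mathbf 1)=3\sigma$, $\mathcal Q(-\mathbf 1)=2\sigma$, and $\mathcal Q=-K$ elsewhere. We construct a run in which the agents take turns being the only one to play $-1$.

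For a small $\beta>0$, define

$$B_t=\beta\eta_t,\qquad A_t=\sum_{k=1}^{n-1}B_{t+k}+\tfrac12(B_t-B_{t+n}).$$

Since $B_t/(k+1)\le B_{t+k}\le B_t$, we have $\sum_{k=2}^n\frac1k\le A_t/B_t\le n$. Fix $n\ge2$ large enough that $(A_t+B_t)/A_t\le\lambda'/\kappa'$ for all $t$.

The run has $b_t=0$, $c_t=0$, and

$$x_a(t)=\sum_{j=0}^{k-1}B_{t+j}-\tfrac12B_{t+k},\qquad k=(a-t)\bmod n\in\{0,\dots,n-1\}.\tag{9}$$

Initialize it by this formula, and suppose it holds at time $t$. The agent with $k=0$ has $x_a<0$, and all others have $x_a>0$. Hence $\mathcal Q(g_t)=-K$.

For small $\beta$ we have $|f|\le n^2B_1\le\sigma$. So $\delta(\pm\mathbf 1)\in[\sigma,4\sigma]$ and $\delta(g_t)\in[-K-\sigma,\sigma-K]$. Use the batch whose only nonzero weights are

$$W_t(\mathbf 1)=\frac{A_t}{\eta_t\psi(\delta(\mathbf 1))},\qquad W_t(-\mathbf 1)=\frac{B_t}{\eta_t\psi(\delta(-\mathbf 1))},\qquad W_t(g_t)=\frac{A_t+B_t}{\eta_t|\psi(\delta(g_t))|}.$$

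Each weight lies between two fixed positive multiples of $\beta$. Their sum is thus at most $1$ for small $\beta$. They are balanced, because

$$W_t(g_t)\le\frac{A_t+B_t}{\eta_t\lambda'}\le\frac{A_t}{\eta_t\kappa'}\le W_t(\mathbf 1).$$

The errors at $\pm\mathbf 1$ are positive, so all biases stay zero and shaping has no effect. The three pushes are $A_t$, $B_t$ and $-(A_t+B_t)$. They leave $c$ unchanged, subtract $B_t$ from each positive $x_a$, and add $A_t$ to the negative one. This gives Eq.9 at time $t+1$. The greedy action is therefore never optimal. $\square$

In this run, only $\mathbf 1$ and $g_t$ act on $Q_a(+1)$, and $W_t(g_t)/W_t(\mathbf 1)\le3\kappa'/\lambda'$. For the squared loss, this bound is $12\sigma/(K-\sigma)$. The optimal representation ratio therefore tends to $1$, uniformly in $t$, as $K\to\infty$.

### B.3 Proof of Necessity under Uniform Sampling

*Proof that 4 fails.* Keep $\sigma,K,\kappa',\lambda'$ as above. Put $q=\lambda'/\kappa'>1$ and $L=\sigma/q$. Agent 1 has two actions, with payoffs $\mathcal Q(1)=\sigma$ and $\mathcal Q(2)=-K$. Any other agent has one action and zero features.

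Use a scalar parameter and a small feature scale $\nu>0$. Writing $\vartheta=\nu\theta$, let $Q_1(1)=q\vartheta$ and $Q_1(2)=\vartheta$. The task is representable with $\vartheta^*=L$. Start at $\vartheta=-L/2$ and $b=0$.

Until $\vartheta$ becomes nonnegative, action 2 is greedy, the biases stay zero, and

$$\vartheta_{t+1}=\vartheta_t+\nu^2\eta_tX_t,$$

where $X_t$ equals $q\psi(\sigma-q\vartheta_t)$ or $\psi(-K-\vartheta_t)$, each with probability $1/2$.

If $\vartheta_t<-L$, then $|X_t|\le C|\vartheta_t|$ for a constant $C$ independent of $\nu$. For small $\nu$, this gives $\vartheta_{t+1}\le\vartheta_t/2<-L/2$.

If $\vartheta_t\in[-L,0)$, then $X_t$ is bounded and has conditional mean at most $(q\kappa'-\lambda')/2=0$. Sum the centered increments of $\vartheta$ over these steps, stopping when $\vartheta\ge0$. The sum is a martingale of variance $O(\nu^4\sum_t\eta_t^2)$. By Doob's maximal inequality, for small $\nu$ it stays in $(-L/4,L/4)$ forever with probability at least $1/2$.

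On that event, each stay in $[-L,0)$ begins at or below $-L/2$ and gains less than $L/2$, including its exit step. So $\vartheta_t<0$ for all $t$, and the greedy action is never optimal. $\square$

## C Proof of Theorem 4.1

*Proof.* **Visits.** Every joint action has probability at least $p$. Since the MMDP is communicating, any given pair is visited within the next $|\mathcal S|$ steps with conditional probability bounded away from zero. Let $N_t$ be the smallest visit count of a pair before time $t$. The strong law for bounded martingale differences gives $\liminf_tN_t/t>0$ almost surely.

**A moving certificate.** Under the additional hypothesis of the theorem, let $f^\circ$ correspond to the parameter that represents $u^*$. Rescale it so that

$$h(s,u):=f^\circ(s,u^*(s))-f^\circ(s,u)\in[0,1].$$

Then $h\ge h_0>0$ for $u\ne u^*(s)$. Put

$$\Gamma_t=\min_s\Big[y_t(s,u^*(s))-\max_{u\ne u^*(s)}y_t(s,u)\Big]_+ .$$

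Without the additional hypothesis, put $h=0$ and $\Gamma_t=0$. In both cases define

$$f_t^*(s,u)=\max_{u'}y_t(s,u')-\Gamma_th(s,u),\qquad b_t^*=f_t^*-y_t.$$

We obtain $f_t^*$ by scaling the parameter of $f^\circ$ by $\Gamma_t$ and adjusting the free offsets. When $\Gamma_t=0$, the offsets alone suffice. Also $b_t^*\ge0$ by the definition of $\Gamma_t$. This gives a certificate $z_t^*$ for $y_t$ that is a Lipschitz function of $y_t$.

All targets lie in $[-M,M]$, so the $k$-th visit to a pair changes its mean by at most $2M/k$. Hence, for a constant $C$,

$$\|z_{t+1}^*-z_t^*\|\le C/(1+N_t).\tag{10}$$

**Progress in one step.** Let $\mathcal F_t$ include $s_t$. At this state, $w(g)=p/2$ and $w(u)\ge p$ for $u\ne g$. Let $P_t$ be Eq.6 at $s_t$, with target $y_t$ and certificate $z_t^*$. Put $v=\max_uy_t(s_t,u)$. In Property 3.2 we now have $m=\Gamma_th(s_t,g)$ and $-e=V-v+m$.

If $g$ maximizes $y_t(s_t,\cdot)$, then $m=0$, $e=\delta(g)=v-V$, and

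$$P_t\ge\tfrac p2\sum_u|\delta(u)|.\tag{11}$$

Otherwise $\hat u\ne g$, and $|\delta(\hat u)|\ge[v-V]_+$ by IGM. Also $e\operatorname{sgn}\delta(g)\ge-e$: this is an equality if $\delta(g)<0$, and otherwise $e\ge\delta(g)\ge0$. Therefore $P_t\ge p[v-V]_++\frac p2(V-v+m)$. In both cases,

$$P_t\ge\tfrac p2\Big(\big|V_t(s_t)-\max_uy_t(s_t,u)\big|+\Gamma_t\,h(s_t,g_t(s_t))\Big).\tag{12}$$

**Tracking.** Let $d_t=\|z_t-z_t^*\|$. Young's inequality gives

$$d_{t+1}^2\le\big(1+\tfrac1{4t}\big)\|z_{t+1}-z_t^*\|^2+(1+4t)\|z_{t+1}^*-z_t^*\|^2 .$$

We have $(1+\frac1{4t})^3\le1+\frac1t$ for $t\ge1$. Combining this with the projection bound used for Eq.5 and with Eq.10, the variable $X_t=t^{-1/3}d_t^2$ satisfies

$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-\frac{2P_t}{t}+\frac{G^2}{t^{5/3}}+\frac{5C^2t^{2/3}}{(1+N_t)^2}.$$

The last two terms are summable almost surely. Robbins–Siegmund and Kronecker's lemma yield

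$$\sum_{t\le T}P_t=o(T).\tag{13}$$

**Bootstrapping.** Let $E=\limsup_t\|y_t-\mathcal Q\|_\infty\le2M$. The difference $y_{T+1}(s,u)-\mathcal Q(s,u)$ is the average, over visits $t\le T$ to $(s,u)$, of

$$\big[r_t+\gamma V^*(s_{t+1})-\mathcal Q(s,u)\big]+\gamma\big[\mathrm{clip}\,V_{t+1}(s_{t+1})-V^*(s_{t+1})\big].$$

The first brackets are bounded martingale differences, so their sum is $o(T)$. Clipping does not increase the distance to $V^*$. By Eq.12, the second bracket therefore has absolute value at most $\frac2pP_{t+1}+\|y_{t+1}-\mathcal Q\|_\infty$.

The number of visits grows linearly, so Eq.13 gives $E\le\gamma E$. Thus $y_t\to\mathcal Q$.

**Greedy actions.** Under the additional hypothesis, $\Gamma_t$ converges to the smallest action gap, which is positive. By Eqs.12 and 13, the steps with $g_t(s_t)\ne u^*(s_t)$ have density zero. On all sufficiently late remaining steps, the greedy action maximizes $y_t(s_t,\cdot)$, so Eq.11 applies. Together with Eq.13 and $y_t\to\mathcal Q$, this proves the claim about $Q_{tot}$. $\square$

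## D Proof of Theorem 5.1

### D.1 The Squared Loss

*Proof.* Put $K=3N+1$. Orthogonality of the characters of $\mathbb F_2^d$ and Eq.4 give

$$\sum_{u\in D}u_a=0,\qquad\sum_{u\in D}u_au_{a'}=N\,\mathbb I[a=a'],\qquad\sum_{u\in D}\mathcal Q(u)=K,\qquad\sum_{u\in D}\mathcal Q(u)u_a=0.$$

Use the coordinates $(c,x)$ of Appendix B.2, so that $V=c+\|x\|_1$. Put $\tau=\eta/(2(N+1))$ and $Y=K+V$. Then $\tau n(N+1)\le1/4$. While $b=0$ and $g\notin D$, the update is

$$c'=c-\tau n(Nc+V),\qquad x_a'=(1-\tau N)x_a-\tau Y\operatorname{sgn}x_a.\tag{14}$$

We first study the *reference process* that follows Eq.14 forever.

**It stays bounded.** Initially $|c|\le1$ and $|x_a|\le1/n$. These bounds imply $V\in[-1,2]$, $Y\in[3N,3N+3]$ and $\tau Y\le1/n$. They are preserved, because

$$|c'|\le1-\tau n(N+1)+\tau n\le1,\qquad |x_a'|\le\max\{|x_a|,\tau Y\}\le1/n.$$

**It has no ties, almost surely.** On each orthant of $x$, Eq.14 is affine. With $\mathbf v=(1,\operatorname{sgn}x)$, its linear part is

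$$I-\tau\operatorname{diag}(n,1,\dots,1)\,(NI+\mathbf v\mathbf v^\top).$$

The subtracted matrix has norm at most $\tau n(N+n+1)\le1/2$, so the affine map is invertible. The initial $(c,x)$ has a density. By induction, so does every iterate.

**A coordinate that changes sign once does so at every later step.** From Eq.14 and $Y\ge3N$,

$$|Y'-Y|\le\tau n(N+2)+\tau N+\tau nY\le2\tau nY<\tau NY.$$

If $x_a$ changes sign, then $|x_a'|\le\tau Y$. Hence $(1-\tau N)|x_a'|\le\tau(1-\tau N)Y<\tau Y'$, which forces another sign change.

**It visits few actions.** The first sign changes of the $n$ coordinates divide time into at most $n+1$ intervals. Within each interval, the same set of coordinates flips at every step. So $\operatorname{sgn}x$ takes at most $2(n+1)$ values during the entire run.

Multiply the initial $x$ coordinatewise by an independent uniform sign vector. This preserves the initial law, since it only swaps i.i.d. local Q values. It also commutes with Eq.14. Conditional on the original run, each of its sign patterns becomes uniform on $\{\pm1\}^n$. The probability that the reference process ever has $g\in D$ is therefore at most

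$$2(n+1)N2^{-n}\le16n(n+1)2^{-n}.$$

Outside this event, training equals the reference process, by induction. Indeed, $f\le V\le2<\mathcal Q$ on $D$, so the biases stay zero and every shaping factor equals $1$. Every greedy action lies outside $D$ and has the minimum payoff $-K$. $\square$

### D.2 The Absolute Loss

*Proof.* The data are balanced with $p=1/(N+1)\ge1/(8n)$. Use the certificate in Eq.3 with $\Delta=1/2$, so that $\mu=1/(2n)$. Only biases on $D$ are trained, and there $b^*\le5/4$. Each of the $2n$ local Q values starts within $5/n$ of its certificate value. Thus

$$R^2\le50/n+\tfrac{25}{16}N\le14n,\qquad G^2=n+1\le2n.$$

The run is deterministic given the initialization. With $\eta=T^{-1/2}$, Corollary 3.4 bounds the number of nonoptimal steps by $16n\sqrt T\cdot16n^2=256\,n^3\sqrt T$. $\square$

## E Related Works

### E.1 Convergence of Value Decomposition

The closest results differ from ours as follows.

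1. Wang et al. (2021a) prove global convergence of fitted Q-iteration over the IGM class, assuming exact minimization in each iteration. Theorem 4.1 takes one stochastic gradient step per transition.
2. Ye et al. (2022) show that complete mixers trained on the squared loss fail from certain initializations. They obtain optimality by transforming the task into a single-agent one and distilling the solution. Theorem 3.3 shows that changing the loss suffices for Eq.1. For this mixer, Theorem 5.1 gives failure from all but an exponentially small fraction of random initializations.
3. Tao et al. (2026) analyze a process that freezes the greedy action, minimizes the loss and repeats. For ResQ, they find that the optimum is the only stable point but may be lost again, and they propose a multi-round factorization. We follow the gradient iterates of a single factorization. Theorem 5.1 shows that these may never reach the optimum under the squared loss. Corollary 3.4 bounds how often they miss it under the absolute loss.
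4. Hu et al. (2026) study the local stability of zero-loss points of unconstrained mixers in matrix games. Our guarantees are global and include bootstrapping.

### E.2 Origins of the Ideas

The bias, gradient shaping and the optimal representation ratio come from Anonymous (n.d.). The masked form of Eq.1 is ResQ (Shen et al., 2022) with a linear main function. The certificate conditions are essentially the factorization conditions of QTRAN (Son et al., 2019).

Treating the two signs of an error differently appears in hysteretic Q-learning (Matignon et al., 2007), QTRAN and Weighted QMIX (Rashid et al., 2020). Patterson et al. (2022) study absolute Bellman errors for robustness in single-agent learning.

Our distance argument follows the perceptron proof of Novikoff (1962) and its structured version (Collins, 2002). The need for a kink at zero parallels exact penalty methods (Zangwill, 1967). What makes these ideas apply here is Property 3.2: by IGM, the error at the optimal action dominates the harmful part of the update at the greedy action.
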